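# Fewer than 1/ε Iterations at Bounded Graphical Complexity: Tanner Graphs with Redundant Checks over the Binary Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sason and Wiechman proved that several standard code ensembles need $\Omega(1/\varepsilon)$ message-passing iterations to achieve a fraction $1-\varepsilon$ of the capacity of the binary erasure channel, as long as their fraction of degree-2 variable nodes stays positive. We show that this law does not extend to general Tanner graphs, even when the number of edges per information bit is bounded. For every fixed erasure probability and every $\gamma>9/10$, there are graphs of bounded graphical complexity on which the ordinary flooding decoder reaches any fixed bit erasure probability in $O(\varepsilon^{-\gamma})$ iterations. All node degrees can be made at most three. More generally, for $0\le\kappa\le4$, graphical complexity $O(\varepsilon^{-\kappa})$ permits every exponent $\gamma>(9-\kappa)/10$. The graphs contain state nodes, short cycles and linearly dependent checks, and $\varepsilon$ refers to the actual rate of the code. These are asymptotic existence results with large constants.

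## 1. Introduction

Two quantities govern the cost of iterative decoding on the binary erasure channel (BEC). The graphical complexity, which is the number of edges per information bit, measures the work. The number of iterations measures the delay. Both are studied as functions of the multiplicative gap $\varepsilon$ to capacity.

The first quantity is well understood. Low-density parity-check (LDPC) codes achieve capacity [2], and for these codes and for systematic irregular repeat-accumulate (IRA) codes the best graphical complexity is $\Theta(\ln(1/\varepsilon))$ [3, 4]. State nodes reduce it to a constant, as shown for non-systematic IRA codes [5] and for accumulate-repeat-accumulate (ARA) codes [6].

Khandekar and McEliece [7] conjectured that the second quantity grows like $1/\varepsilon$. Sason and Wiechman [1] proved a lower bound of this order for LDPC, IRA and systematic ARA ensembles with a non-vanishing fraction of degree-2 variable nodes. In all these families, therefore, the state nodes that reduce the work leave the lower bound on the delay intact. This raises the question of whether $1/\varepsilon$ iterations are necessary on every Tanner graph of bounded complexity.

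Related work does not settle this question. Degree distributions have been optimized for fast convergence within LDPC ensembles [8, 9]. The lower bounds of Sahai and Grover [10] cover general decoders of bounded degree, but are only logarithmic. For polar codes [11] of length $N$ and scaling exponent $\mu$, simplified successive cancellation has latency $O(N^{1-1/\mu})$ [12]. With $N$ of order $\varepsilon^{-\mu}$ and $\mu\ge2$, this guarantee is no better than $1/\varepsilon$. Redundant checks have mostly been studied as a way of removing stopping sets and improving performance [13, 14].

We answer the question in the negative. For every $\gamma>9/10$, bounded graphical complexity is compatible with $O(\varepsilon^{-\gamma})$ iterations. The decoder is the standard one: variables are binary, constraints are single parity checks, and the schedule is flooding. To our knowledge, no exponent below one was previously known in this setting.

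The construction has two parts, which we describe here without logarithms and small losses in the exponents.

1. A Luby transform (LT) code [15] of length $n$ receives a state node for the sum of every two information bits, together with redundant checks among these nodes. The decoder then crosses long chains of deductions by repeated doubling. It attains gap $n^{-1/2}$ in $n^{1/4}$ iterations, but the graph has $n^2$ edges per bit.
2. An almost lossless transformation of bounded complexity confines the need for these expensive graphs to a fraction $n^{-2}$ of the block. It produces about $n^2$ streams, which are decoded in turn.

Together they give bounded complexity, gap $n^{-5/2}$ and $n^{9/4}$ iterations.

Several ingredients are borrowed. Pairwise relations are used in erasure decoding by the tree-structured expectation propagation decoder of Olmos, Murillo-Fuentes and Pérez-Cruz [16], which modifies the graph as it runs, and in the graph reduction of [6]. Repeated doubling is the classical parallel method for transitive closure. Our analysis of the LT code uses a Poisson exploration in the manner of Darling and Norris [17]. The second part uses generalized concatenation [18], the large polarization kernels of Fazeli, Hassani, Mondelli and Vardy [19], and pruned polarization trees [12, 20]. Shrinking a problem by sparse graphs before applying a costly code is an idea familiar from [2].

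Section 2 fixes the model. Section 3 states the results, Section 4 proves them, and Section 5 compares them with the known bounds. Two lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1 Tanner Graphs and Their Complexity

A Tanner graph $G$ consists of binary variable nodes and parity-check nodes. Some variable nodes are *transmitted*, and their number is the *length* of $G$. The others are *state nodes*. Let $\mathcal B(G)$ be the linear space of assignments that satisfy all checks. The code of $G$ is the projection of $\mathcal B(G)$ onto the transmitted nodes. The checks need not be linearly independent.

The *rate* is the dimension of the code divided by its length. As in [1], the *graphical complexity* is the number of edges divided by the dimension of the code. We write BEC($z$) for the channel with erasure probability $z$. The physical channel is BEC($p$), with capacity $C=1-p$.

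### 2.2 Message-Passing Decoding

Initially, the resolved nodes are the transmitted nodes that were not erased. In one iteration, every check with exactly one unresolved neighbor resolves that neighbor.

On any graph, this rule resolves the same nodes in each iteration as flooding with extrinsic messages. Indeed, suppose a check $c$ resolves $v$. Every other neighbor of $c$ was received, or was resolved earlier by a check different from $c$. By induction, its extrinsic message to $c$ is known. The converse follows by a direct induction.

We use three elementary facts.

- Additional checks or additional resolved nodes never delay the decoder.
- On a graph with $V$ variable nodes, the decoder makes no progress after $V$ iterations.
- If the decoder resolves all variable nodes for some erasure pattern, then the projection of $\mathcal B(G)$ is injective. The code then has dimension $\dim\mathcal B(G)$.

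**Definition 1.** A graph is *$(l,f)$-decodable over* BEC($z$) if, with probability at least $1-f$, all its variable nodes are resolved within $l$ iterations.

### 2.3 Splitters

The second part of the construction uses small graphs that turn several uses of one erasure channel into uses of other erasure channels.

**Definition 2.** A *splitter* is a Tanner graph $S$ whose variable nodes are inputs $x_1,\dots,x_m$ and outputs $u_1,\dots,u_r$, such that the outputs take all $2^r$ values on $\mathcal B(S)$. Put $k_0=\dim\mathcal B(S)-r$.

Send the inputs over BEC($z$). Let $z_i$ be the probability that the decoder on $S$, given the received inputs and $u_1,\dots,u_{i-1}$, never resolves $u_i$. The splitter is *$\theta$-lossless at $z$* if

$$
k_0+\sum_{i=1}^r(1-z_i)\ \ge\ m(1-z)-m\theta, \tag{1}
$$

and the decoder, given the received inputs and all outputs, resolves all inputs with probability at least $1-m\theta$.

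## 3. Main Results

**Definition 3.** Consider a sequence of Tanner graphs $\{G_h\}$ whose lengths tend to infinity. It *achieves a fraction $1-\varepsilon$ of capacity within $l(P_{\rm b})$ iterations* if both of the following hold.

- Every code in the sequence has rate at least $(1-\varepsilon)C$.
- For every $P_{\rm b}\in(0,\frac12]$ and all sufficiently large $h$, each transmitted bit is unresolved after $l(P_{\rm b})$ iterations with probability at most $P_{\rm b}$.

Throughout this section, graphs may have state nodes, short cycles and dependent checks.

**Theorem 1 [Number of iterations at bounded graphical complexity].** Fix $p\in(0,1)$ and $\gamma>9/10$. There is a constant $c=c(p,\gamma)$ with the following property. For every sufficiently small $\varepsilon>0$, some sequence of Tanner graphs of graphical complexity at most $c$ achieves a fraction $1-\varepsilon$ of the capacity of BEC($p$) within

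$$
c\,\varepsilon^{-\gamma}+\log_2\log_2\frac1{P_{\rm b}} \tag{2}
$$

iterations.

The saving does not rely on nodes of large degree.

**Corollary 1.** Theorem 1 also holds with all node degrees at most three, if (2) is replaced by

$$
c\Big(\varepsilon^{-\gamma}+\log_2\frac1\varepsilon\cdot\log_2\log_2\frac1{P_{\rm b}}\Big).
$$

**Discussion 1 [Relation to the lower bounds].** The proofs in [1] use density evolution, which requires tree-like neighborhoods. They also use an area identity for the design rate, which charges for every check. Our graphs have short cycles, and their dependent checks cost no actual rate. Thus Theorem 1 does not contradict [1], or the conjecture of [7] for standard random ensembles. It shows that neither extends to all Tanner graphs of bounded complexity.

**Discussion 2 [Degree-2 variable nodes].** The hypothesis on degree-2 nodes in [1] cannot restore the lower bound. Replace every edge between a variable node $v$ and a check by a new state node attached to that check and tied to $v$ by a degree-2 check. The code is unchanged, and the numbers of edges and iterations grow by a factor of at most three. At least half of the variable nodes now have degree two.

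A larger graphical complexity gives a smaller exponent.

**Theorem 2 [Tradeoff between complexity and iterations].** Fix $p\in(0,1)$, $\kappa\in[0,4]$ and $\gamma>(9-\kappa)/10$. There is a constant $c=c(p,\kappa,\gamma)$ with the following property. For every sufficiently small $\varepsilon>0$, some sequence of Tanner graphs of graphical complexity at most $c\,\varepsilon^{-\kappa}$ achieves a fraction $1-\varepsilon$ of the capacity of BEC($p$) within the number of iterations in (2).

Theorem 1 is the case $\kappa=0$. The acceleration comes from the following finite-length statement, in which all implied constants are absolute.

**Proposition 1 [A fast graph of polynomial size].** For every sufficiently large $n$ and every $z\in[0,1]$, there is a Tanner graph of length $n$ with $O(n^3)$ edges and rate at least $1-z-O(n^{-1/2}\ln^2 n)$ that is $(l,f)$-decodable over BEC($z$), where

$$
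l=O\big(n^{1/4}\ln^{3/2}n\big),\qquad f=(n+2)\,e^{-(\ln n)^2/48}.
$$

## 4. Derivation of the Upper Bounds on the Number of Iterations

### 4.1 Proof of Proposition 1

Put

$$
B=\sqrt n\,\ln n,\qquad K=\big\lfloor n(1-z)-B(3+\ln n)\big\rfloor ,
$$

and note that $B\le n$. If $K<2$, force every bit to zero by a degree-1 check. This meets all requirements, so assume $K\ge2$.

**The code.** Give each set $S\subseteq\{1,\dots,K\}$ of size $d\ge1$ the weight

$$
\mu(S)=\int_0^1\big(\mathbf 1_{\{d\ge2\}}\,\xi^{d-2}+B\,\xi^{d-1}\big)(1-\xi)^{K-d}\,d\xi .
$$

By the beta integral, the singletons have total weight $B$, and the sets of size $d\ge2$ have total weight $\frac{K}{d(d-1)}+\frac Bd$. This is a variant of the robust soliton distribution of [15]. The total weight $\bar\mu$ satisfies

$$
\bar\mu\le K+B(1+\ln n)\le n(1-z)-2B. \tag{3}
$$

Draw $S_1,\dots,S_n$ independently from $\mu/\bar\mu$. The information bits are $y_1,\dots,y_K$, and the transmitted bits are $x_j=\sum_{a\in S_j}y_a$.

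Let $U$ be a set of size $u$, and let $a\in U$ and $b\in U\setminus\{a\}$. Summing under the integral gives

$$
\mu\{S:S\cap U=\{a\}\}
=\int_0^1\Big(\frac{(1-\xi)^{u-1}-(1-\xi)^{K-1}}{\xi}+B(1-\xi)^{u-1}\Big)d\xi
=\sum_{i=u}^{K-1}\frac1i+\frac Bu\ \ge\ \ln\frac Ku+\frac Bu, \tag{4}
$$

$$
\mu\{S:S\cap U=\{a,b\}\}=\int_0^1(1+B\xi)(1-\xi)^{u-2}\,d\xi\ \ge\ \frac1u. \tag{5}
$$

Both weights depend on $U$ only through its size.

**The graph.** An *interval* of $S_j$ is a nonempty set of consecutive elements in the increasing ordering of $S_j$. The state nodes are the bits $y_a$, a node $w_{ab}$ for every unordered pair of distinct indices, and a node $s_{j,I}$ for every interval $I$ of every $S_j$. The checks are as follows.

1. For every pair, $w_{ab}+y_a+y_b=0$.
2. For every triple, $w_{ab}+w_{bc}+w_{ac}=0$.
3. If $I=\{a\}$, then $s_{j,I}+y_a=0$. Otherwise $s_{j,I}+s_{j,I'}+s_{j,I''}=0$, where $I'$ and $I''$ are the two halves of $I$, with sizes differing by at most one.
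4. For every $j$ and every $A\subseteq S_j$ with $|A|\le2$,
$$x_j+Y_A+\sum_I s_{j,I}=0.$$
Here $Y_\emptyset=0$, $Y_{\{a\}}=y_a$ and $Y_{\{a,b\}}=w_{ab}$. The sum runs over the at most three maximal intervals of $S_j$ that avoid $A$.

These checks determine every node as a linear function of $y$, with $s_{j,I}=\sum_{a\in I}y_a$, and they hold for every $y$. Hence $\dim\mathcal B=K$. There are $O(n^3)$ checks, each of degree at most five.

**Lemma 1.** Suppose that all $y_a$ with $a\notin U_0$ are resolved. Join $a,b\in U_0$ if $S_j\cap U_0=\{a,b\}$ for some received $x_j$. Mark $a$ if $S_j\cap U_0=\{a\}$ for some received $x_j$. Then, within $2\lceil\log_2n\rceil+3$ further iterations, $y_b$ is resolved for every $b$ in a connected component that contains a marked index.

*Proof.* The checks of type 3 resolve all $s_{j,I}$ with $I\cap U_0=\emptyset$ within $\lceil\log_2n\rceil+1$ iterations. In the next iteration, the checks of type 4 resolve $y_a$ for every marked $a$, and $w_{ab}$ for every joined pair.

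After $i$ more iterations, the checks of type 2 have resolved $w_{ab}$ for all pairs at distance at most $2^i$. Taking $i=\lceil\log_2n\rceil$ covers every component. One further iteration, using the checks of type 1, completes the proof. ∎

It remains to show that few applications of Lemma 1 resolve all information bits.

**A Poisson sample.** Extend the list of received sets to an infinite independent list with law $\mu/\bar\mu$. Call its first $\Pi$ entries the *sample*, where $\Pi$ is an independent Poisson variable of mean $\bar\mu$. The multiplicities of the sets $S$ in the sample are independent Poisson variables with means $\mu(S)$.

By (3) and Hoeffding's inequality, fewer than $\bar\mu+B$ bits are received with probability at most $e^{-2B^2/n}$. The Poisson tail bound gives

$$
\Pr(\Pi>\bar\mu+B)\le e^{-B^2/(2(\bar\mu+B))}\le e^{-B^2/(2n)}.
$$

Thus the whole sample is received, except with probability at most $2e^{-B^2/(2n)}$.

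**The exploration.** Put $\sigma=\frac12\sqrt{B/n}\le\frac12$. Starting from $U=\{1,\dots,K\}$, we remove indices one at a time, in stages. Let $U_0$ be the value of $U$ at the start of the current stage, and write $u=|U|$ and $u_0=|U_0|$. A new stage starts as soon as $u<(1-\sigma)u_0$. The sizes at which stages start are deterministic, and there are at most $1+\sigma^{-1}\ln n$ stages.

For $a\in U$, define

$$
\mathcal F(a)=\{S:\ S\cap U=\{a\},\ |S\cap U_0|\le2\}.
$$

Call $a$ *covered* if the sample contains a member of $\mathcal F(a)$. At each step we remove the smallest covered index. The exploration *fails* if $U$ is nonempty and no index is covered.

Suppose the sample is received. In the terminology of Lemma 1, each removed index is marked or is joined to an index removed earlier in the same stage. One application of the lemma therefore resolves everything removed in a stage.

Once all $y_a$ are resolved, the remaining nodes take $O(\ln n)$ iterations. If the exploration does not fail, decoding thus ends within

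$$
O(\sigma^{-1}\ln^2n)=O(n^{1/4}\ln^{3/2}n)
$$

iterations.

**Lemma 2.** The exploration fails with probability at most $n\,e^{-B^2/(48n)}$.

*Proof.* The weight $\Lambda_u=\mu(\mathcal F(a))$ depends only on $u$. With $\delta=(u_0-u)/u_0\le\sigma$, equations (4) and (5) give

$$
\Lambda_u\ge\ln\frac K{u_0}+\frac B{u_0}+\delta. \tag{6}
$$

While $a$ remains in $U$, the family $\mathcal F(a)$ only grows, including when a new stage starts. It is disjoint from every present or earlier family $\mathcal F(b)$ with $b\ne a$, because the members of those families do not contain $a$.

At each step, reveal the sample only on the sets newly added to the families. Given the past, each previously uncovered index then stays uncovered independently with probability $e^{-(\Lambda_u-\Lambda_{u+1})}$, where $\Lambda_{K+1}=0$. Removing a covered index does not change the number of uncovered ones.

Until failure, this number therefore follows a binomial thinning process started from $K$. Continue that process independently after failure. Its value $X_u$ at size $u$ has law $\mathrm{Bin}(K,e^{-\Lambda_u})$, and failure requires $X_u\ge u$ for some $u\ge1$.

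We have $-\ln(1-\delta)\le\delta+\delta^2$, $\ \delta^2\le B/(4u_0)$ and $u_0\le2u$. Hence (6) gives

$$
\mathbb E X_u\le u\,\frac{e^{-\delta}}{1-\delta}\,e^{-B/u_0}\le u\,e^{\delta^2-B/u_0}\le u\,e^{-\eta},
\qquad \eta=\frac B{4u}.
$$

Apply Markov's inequality to $e^{\eta X_u}$, and use $\eta-1+e^{-\eta}\ge\frac13\min(\eta,\eta^2)$. This yields

$$
\Pr(X_u\ge u)\le e^{-u(\eta-1+e^{-\eta})}
\le\exp\Big(-\min\Big\{\frac B{12},\frac{B^2}{48u}\Big\}\Big)\le e^{-B^2/(48n)} .
$$

A union bound over $u$ proves the lemma. ∎

Averaged over $S_1,\dots,S_n$, the probability of not finishing in the stated time is at most $(n+2)e^{-B^2/(48n)}$. Some fixed choice of the sets does at least as well. For large $n$ this probability is below one, so the rate is $K/n$. This proves Proposition 1. ∎

### 4.2 Proof of Theorems 1 and 2

We first describe how splitters combine graphs. For a graph $G$ of length $N$ used over BEC($z$), write

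$$
\operatorname{gap}(G)=1-z-\dim\mathcal B(G)/N.
$$

**Lemma 3.** Let $S$ be a splitter with $m$ inputs and $r$ outputs that is $\theta$-lossless at $z$. Let $G_1,\dots,G_r$ have a common length $N'$, and let $G_i$ be $(l_i,f_i)$-decodable over BEC($z_i$).

Take $N'$ copies of $S$, and identify output $u_i$ of copy $j$ with the $j$th transmitted node of $G_i$. Transmit only the $mN'$ inputs. Over BEC($z$), the resulting graph $G$ satisfies

$$
\operatorname{gap}(G)\le\theta+\frac1m\sum_i\operatorname{gap}(G_i),
$$

and it is $(l,f)$-decodable with

$$
l=(r+1)(m+r)+\sum_i l_i,\qquad f=mN'\theta+\sum_i f_i .
$$

*Proof.* Every assignment to the outputs of a copy of $S$ has $2^{k_0}$ completions. Hence $\dim\mathcal B(G)=N'k_0+\sum_i\dim\mathcal B(G_i)$, and (1) gives the bound on the gap.

Let $\mathcal E_i$ be the set of copies in which the decoder on $S$ cannot resolve $u_i$ from the received inputs and $u_1,\dots,u_{i-1}$. This set depends only on the channel erasures. For fixed $i$, it contains each copy independently with probability $z_i$.

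By a union bound, the following holds except with probability at most $f$: each $G_i$ decodes the pattern $\mathcal E_i$ within $l_i$ iterations, and each copy of $S$ resolves its inputs when given its outputs.

On this event, suppose $G_1,\dots,G_{i-1}$ are resolved. Within $m+r$ iterations, $u_i$ is resolved in every copy outside $\mathcal E_i$. Within $l_i$ more, $G_i$ is resolved. After $G_r$, a final $m+r$ iterations resolve the inputs. ∎

Two kinds of splitter are needed. The first polarizes the channel. It is a weak form of the kernel estimate in [19], since our kernel may depend on $z$.

**Lemma 4.** Fix $\alpha\in(0,\frac18]$, and put $\phi(z)=\min(z,1-z)^\alpha$. There is a power of two $q=q(\alpha)\ge2$ with the following property. For every $z\in[0,1]$, there is a splitter with $q$ inputs, $q$ outputs and at most $q2^{q+1}$ edges that is $0$-lossless at $z$ and satisfies

$$
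\frac1q\sum_{i=1}^q\phi(z_i)\le\lambda\,\phi(z),\qquad \lambda=q^{-1/2+2\alpha}. \tag{7}
$$

*Proof.* See Appendix I. ∎

The second reduces the number of bits once the channel is nearly polarized. It is what keeps the graphical complexity bounded.

**Lemma 5.** Let $g\ge2$ be an integer, and suppose $\min(z,1-z)\le\zeta$. There is a splitter with $m=2^{4g+3}$ inputs, at most $m/4$ outputs and at most $3m$ edges that is $(16\zeta)^g$-lossless at $z$.

*Proof.* See Appendix II. ∎

**Parameters.** Fix a small $\alpha$, to be chosen below, and take $q$ and $\lambda$ from Lemma 4. All estimates are for sufficiently small $\varepsilon$. Implied constants may depend on $p$, $\kappa$ and $\alpha$, except that $O(\alpha)$ in an exponent has an absolute constant. Put

$$
L=\log_2\frac1\varepsilon,\qquad \theta=\varepsilon^6,\qquad
n=\big\lceil L\,\varepsilon^{-2(1+\kappa)/5}\big\rceil,\qquad
\rho=\frac{\varepsilon^{-\kappa}}{n^2}.
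$$

Thus $\rho=\Theta\big(\varepsilon^{(4-\kappa)/5}L^{-2}\big)$.

We grow a rooted tree $T$ in which each node $v$ has an erasure probability $z_v$ and a weight $\omega_v$. The root has erasure probability $p$ and weight one. Applying a splitter with $m$ inputs at a leaf $v$ creates one child for each output. Child $i$ has erasure probability $z_i$, as in Definition 2 with $z=z_v$, and weight $\omega_v/m$. The weight of a node will be its number of bits per transmitted bit.

**First phase: reducing the total weight.** For $j=1,\dots,J$, where $J=\lceil\log_2L\rceil$, put

$$
\zeta_j=2^{-4-j^2/\alpha},\qquad g_j=\lceil6\alpha L/j^2\rceil+1 .
$$

Then $(16\zeta_j)^{g_j}\le\theta$. Let $t_j$ be the least integer with $\lambda^{t_j}\le\zeta_j^\alpha/4$, so that $1\le t_j=O(j^2)$. Round $j$ has two steps.

1. Apply Lemma 4 at every leaf, and do this $t_j$ times in succession.
2. Apply Lemma 5, with $g=g_j$, at every leaf with $\min(z_v,1-z_v)\le\zeta_j$.

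Let $W$ be the total weight of the leaves before the round. Step 1 preserves $W$, and by (7) it leaves $\sum_v\omega_v\phi(z_v)\le\lambda^{t_j}W$, where the sum is over the leaves. The leaves skipped in Step 2 therefore have weight at most $W/4$. The others are replaced by children of total weight at most $W/4$.

Each round thus reduces the leaf weight by at least half. At the end of the phase, the leaf weight is at most $2^{-J}\le1/L$. The internal nodes have total weight at most

$$
\sum_{j\ge1}2^{1-j}(t_j+1)=O(1).
$$

Every node so far has weight at least $1/M$, where $M=\prod_{j\le J}q^{t_j}2^{4g_j+3}$. Since

$$
\log_2M\le24\alpha L\sum_{j\ge1}j^{-2}+O(J^3),
$$

we have

$$
M\le\varepsilon^{-40\alpha}. \tag{8}
$$

The weight bounds also show that this phase creates $O(M)$ nodes.

**Second phase: polarization.** Call a leaf *active* if $\min(z_v,1-z_v)>\theta$. Let $t$ be the least integer with $\lambda^t\le\rho\theta^\alpha$. Then $t=O(L)$ and

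$$
q^t\le q\,(\rho\theta^\alpha)^{-2/(1-4\alpha)}\le\varepsilon^{-2(4-\kappa)/5-O(\alpha)}. \tag{9}
$$

Perform $t$ steps, each applying Lemma 4 at all active leaves.

By (7), the sum of $\omega_v\phi(z_v)$ over active leaves is at most $\lambda^s$ after $s$ steps. Their total weight is therefore at most $\lambda^s\theta^{-\alpha}$. Each has weight at least $1/(Mq^s)$, so there are at most $M(q\lambda)^s\theta^{-\alpha}$ of them. Summing over $s$, and using $q\lambda=q^{1/2+2\alpha}$ with (8) and (9), gives

$$
|T|=O\big(M(q\lambda)^t\theta^{-\alpha}\big)\le\varepsilon^{-(4-\kappa)/5-O(\alpha)}. \tag{10}
$$

The nodes split in this phase have total weight at most $t/L=O(1)$. The finished tree therefore satisfies

$$
\sum_{v\in T}\omega_v=O(1),\qquad \sum_{v\text{ active leaf}}\omega_v\le\rho. \tag{11}
$$

All its splitters are $\theta$-lossless and have $r\le m\le M$.

**The basic block.** Put $N=nMq^t$. By (8) and (9), $N\le\varepsilon^{-2-O(\alpha)}$, which is at most $\varepsilon^{-3}$ for small $\alpha$. Each $1/\omega_v$ is a power of two not exceeding $Mq^t$, so $N\omega_v$ is a multiple of $n$.

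Assign to each leaf $v$ a graph of length $N\omega_v$:

- If $z_v\le\theta$, use no checks.
- If $1-z_v\le\theta$, force every bit to zero by a degree-1 check.
- If $v$ is active, use disjoint copies of the graph in Proposition 1 for $z=z_v$.

The first two kinds have gap at most $\theta$ and need at most one iteration. All three fail with probability at most $N\omega_v\theta$. For active leaves, this holds because $n\ge\varepsilon^{-2/5}$ and the failure bound in Proposition 1 decays faster than any power of $n$.

Combine these graphs from the leaves to the root by Lemma 3. The result is a graph $G^*$ of length $N$. Unrolling the bounds of that lemma and using (11) gives

$$
\operatorname{gap}(G^*)\le O(\theta)+O\big(\rho\,n^{-1/2}\ln^2n\big)=O\big(\varepsilon L^{-1/2}\big). \tag{12}
$$

Each splitter has $O(1)$ edges per input, so the number of edges per transmitted bit is

$$
O(1)+O(\rho n^2)=O(\varepsilon^{-\kappa}). \tag{13}
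$$

Moreover, $G^*$ is $(l^*,f^*)$-decodable over BEC($p$), where

$$
f^*\le N\theta\sum_{v\in T}\omega_v=O(\varepsilon^3) \tag{14}
$$

and, by (8) and (10),

$$
l^*\le|T|\big(4M^2+O(n^{1/4}\ln^{3/2}n)\big)
\le\varepsilon^{-(4-\kappa)/5-(1+\kappa)/10-O(\alpha)}
=\varepsilon^{-(9-\kappa)/10-O(\alpha)}. \tag{15}
$$

Choose $\alpha$ small enough that $l^*\le\varepsilon^{-\gamma}$. Since $f^*<1$, the code of $G^*$ has dimension $\dim\mathcal B(G^*)$. By (12), its rate is at least $(1-\varepsilon/2)C$.

**Vanishing erasure probability.** Put $d=\lceil6/\varepsilon\rceil$. There are $(3,d)$-regular Tanner graphs of arbitrarily large girth [21]. Take one of girth at least $h$, and place a copy of $G^*$ at each of its variable nodes. For each of its checks and each position $i\le N$, impose a parity check on the $i$th transmitted bits of the $d$ adjacent copies. Call the resulting graph $G_h$.

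Its code is the product of the code of $G^*$ and an outer code of rate at least $1-3/d$. Its rate is therefore at least $(1-\varepsilon/2)^2C\ge(1-\varepsilon)C$. Only three edges per transmitted bit were added, so (13) gives graphical complexity $O(\varepsilon^{-\kappa})$.

After $l^*$ iterations, regard a copy as erased if decoding it alone would have failed. These events are independent and have probability at most $f^*$. Fix $s$, and let $h$ be large enough that the outer computation graphs for $s$ iterations are trees. The erasure probabilities of the outer variable-to-check messages then satisfy

$$
e_0\le f^*,\qquad e_{i+1}\le(d\,e_i)^2\quad(0\le i<s).
$$

By (14), $d^2f^*\le\frac12$, and induction gives $d^2e_s\le2^{-2^s}$. Each transmitted bit is unresolved with probability at most $e_s$. Taking $s=\lceil\log_2\log_2(1/P_{\rm b})\rceil$ proves Theorem 2, and hence Theorem 1. ∎

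### 4.3 Proof of Corollary 1

Use the construction above with $\kappa=0$ and an exponent $\gamma'\in(9/10,\gamma)$. Its maximum degree is polynomial in $1/\varepsilon$, uniformly in $h$.

Replace each variable node of degree above three by a balanced binary tree of copies, with adjacent copies tied by degree-2 checks. If the original node was transmitted, transmit only the root. Replace each check of degree above three by a balanced binary tree of checks, with adjacent checks sharing a degree-2 state node. In both cases, attach one original edge to each leaf.

The code is unchanged, all degrees are at most three, and the number of edges grows by a constant factor. Each tree has diameter $O(\log(1/\varepsilon))$, so one original iteration is simulated by $O(\log(1/\varepsilon))$ new ones. Since $\varepsilon^{-\gamma'}\log(1/\varepsilon)=O(\varepsilon^{-\gamma})$, the corollary follows. ∎

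## 5. Summary and Conclusions

On the BEC, ordinary message passing can approach capacity in polynomially fewer than $1/\varepsilon$ iterations, with bounded graphical complexity and bounded degrees. Table 1 places this result beside the earlier bounds.

| Code family | Number of iterations | Graphical complexity |
|---|---|---|
| LDPC and systematic IRA ensembles | $\Omega(1/\varepsilon)$ [1] | $\Theta(\ln(1/\varepsilon))$ [3, 4] |
| Non-systematic IRA and systematic ARA ensembles | $\Omega(1/\varepsilon)$ [1] | $\Theta(1)$ [5, 6] |
| Graphs of Theorem 1 | $O(\varepsilon^{-\gamma})$, any $\gamma>9/10$ | $\Theta(1)$ |
| Graphs of Theorem 2, $0\le\kappa\le4$ | $O(\varepsilon^{-\gamma})$, any $\gamma>(9-\kappa)/10$ | $O(\varepsilon^{-\kappa})$ |

*Table 1. Costs for a fixed channel and a fixed small target erasure probability. The lower bounds on iterations refer to the design rate and assume a non-vanishing fraction of degree-2 variable nodes. The last two rows refer to the actual rate and use state nodes, short cycles and dependent checks.*

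The constants include a factor exponential in the kernel size $q$, so the construction is not a practical design. We also do not claim that $9/10$ is optimal. That exponent comes from the cubic size of the graph in Proposition 1, and a graph of size $O(n^b)$ with $1\le b<3$ and the same performance would lower it. Determining the best exponent at bounded graphical complexity remains open, as does the question of whether linearly dependent checks are necessary to go below one.

## Appendices

### Appendix I. Proof of Lemma 4

For an invertible binary $q\times q$ matrix $H$, let $u=Hx$. Include as checks all $2^q-1$ nonzero linear relations among the coordinates of $(x,u)$. This uses at most $q2^{q+1}$ edges, and the decoder resolves exactly the nodes that are linearly determined by the given ones.

The outputs determine the inputs, and $k_0=0$. If $e$ inputs are erased, a dimension count shows that exactly $e$ outputs are undetermined at their turn. Hence $\sum_i z_i=qz$, and the splitter is $0$-lossless.

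Choose $H$ uniformly at random, and let $e\sim\mathrm{Bin}(q,z)$ be the number of erasures.

The output $u_i$ is undetermined exactly when, for some nonzero $x$ supported on the erasures, the first nonzero coordinate of $Hx$ is the $i$th. For a fixed $x$, this has probability $2^{q-i}/(2^q-1)\le2^{1-i}$.

Similarly, $u_i$ is determined exactly when some nonzero linear form in the received inputs, written in terms of $u$, has its last nonzero coefficient at $i$. For a fixed form, this has probability $2^{i-1}/(2^q-1)\le2^{i-q}$.

Union bounds give

$$
\mathbb E z_i\le\mathbb E\big[\mathbf 1_{\{e\ge1\}}\min(1,2^{e+1-i})\big],\qquad
\mathbb E(1-z_i)\le\mathbb E\big[\mathbf 1_{\{e\le q-1\}}\min(1,2^{i-e})\big]. \tag{I.1}
$$

The substitution $(z,e,i)\mapsto(1-z,\,q-e,\,q+1-i)$ exchanges the two right-hand sides. It therefore suffices to treat $z\le\frac12$. Put

$$
\tau=q^{(1+\alpha)/2},\qquad \beta=\exp(-2\tau^2/q)+2^{-\tau}.
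$$

There are three ranges of $i$.

1. Suppose $i\ge qz+2\tau+2$. A union bound over one erased position, followed by Hoeffding's inequality, gives $\Pr(e\ge qz+\tau+1)\le qz\exp(-2\tau^2/q)$. Since $\Pr(e\ge1)\le qz$, (I.1) yields $\mathbb E z_i\le qz\beta$.
2. Suppose $i\le qz-2\tau$. Then $qz\ge1$, and Hoeffding's inequality with (I.1) yields $\mathbb E(1-z_i)\le\beta\le qz\beta$.
3. At most $4\tau+3$ indices remain, and each satisfies $\mathbb E z_i\le qz$.

By Jensen's inequality,

$$
\mathbb E\sum_i\phi(z_i)\le(qz)^\alpha\big(4\tau+3+q\beta^\alpha\big).
$$

As $q\to\infty$, we have $q\beta^\alpha\to0$. The right-hand side is thus at most $q^{1/2+2\alpha}\phi(z)$ for all large $q$, uniformly in $z$. Fix such a power of two $q$. For each $z$, some matrix $H$ does at least as well as the average. ∎

### Appendix II. Proof of Lemma 5

**An auxiliary graph.** We use the standard greedy construction of a graph with large girth. Start with $V=2\cdot16^g$ isolated vertices. As long as possible, join two vertices of degree below 16 whose distance is at least $g$. Every cycle created has more than $g$ edges.

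When the process stops, the vertices of degree below 16 lie in a ball of radius $g-1$, so there are at most $16^g$ of them. At least half of the vertices thus have degree 16, and there are at least $4V$ edges. Keep exactly $m=4V=2^{4g+3}$ edges, call the graph $\Gamma$, and order its vertices. The inputs of the splitter are indexed by the edges of $\Gamma$, and its outputs follow the vertex order.

Let $F$ be a spanning subgraph that contains each edge independently with probability at most $\zeta$. Fix a direction for each edge. An edge on a cycle of $F$ begins a path of $g$ edges of $F$ in that direction. Hence

$$
\mathbb E\,\#\{\text{edges on cycles of }F\}\le m(16\zeta)^g. \tag{II.1}
$$

**The case $z\le\zeta$.** For every vertex $v$ that is not last in its component of $\Gamma$, introduce an output and the check

$$
u_v+\sum_{e\ni v}x_e=0.
$$

The incidence matrix with one row removed from each component has full row rank. The $r\le m/4$ outputs therefore take all values, and $k_0=m-r$. There are at most $2m+r\le3m$ edges.

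Let $F$ consist of the erased edges. Suppose an output vertex $v$ is last in a tree component of $F$, where an isolated vertex counts as a tree. All other vertices of that component carry earlier outputs. The decoder peels the tree from its leaves toward $v$, and then resolves $u_v$.

There are at least $V-|F|$ tree components, and only $V-r$ vertices carry no output. At least $r-|F|$ outputs are thus resolved at their turn. Taking expectations gives

$$
k_0+\sum_i(1-z_i)\ge m-mz.
$$

If $F$ is a forest and all outputs are given, peeling each tree toward its last vertex resolves every input. By (II.1), $F$ fails to be a forest with probability at most $m(16\zeta)^g$.

**The case $1-z\le\zeta$.** Introduce an output for every vertex, and the check $x_e+u_a+u_b=0$ for every edge $e=\{a,b\}$. There are $m/4$ outputs and $3m$ edges. The outputs are free and resolve all inputs, so $k_0=0$.

Let $F$ consist of the received edges. If $v$ is not first in its component of $F$, the decoder resolves $u_v$ along a path from an earlier vertex. The number of such vertices is the size of a spanning forest of $F$. This is at least $|F|$ minus the number of edges on cycles. By (II.1),

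$$
\sum_i(1-z_i)\ge m(1-z)-m(16\zeta)^g .
$$

In both cases the splitter is $(16\zeta)^g$-lossless. ∎

## References

[1] I. Sason and G. Wiechman, "Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel," *IEEE Trans. Inf. Theory*, 2009; arXiv:0711.1056.

[2] M. Luby, M. Mitzenmacher, A. Shokrollahi and D. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, 2001.

[3] I. Sason and R. Urbanke, "Parity-check density versus performance of binary linear block codes over memoryless symmetric channels," *IEEE Trans. Inf. Theory*, 2003.

[4] I. Sason and R. Urbanke, "Complexity versus performance of capacity-achieving irregular repeat-accumulate codes on the binary erasure channel," *IEEE Trans. Inf. Theory*, 2004.

[5] H. Pfister, I. Sason and R. Urbanke, "Capacity-achieving ensembles for the binary erasure channel with bounded complexity," *IEEE Trans. Inf. Theory*, 2005.

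[6] H. Pfister and I. Sason, "Accumulate-repeat-accumulate codes: Capacity-achieving ensembles of systematic codes for the erasure channel with bounded complexity," *IEEE Trans. Inf. Theory*, 2007.

[7] A. Khandekar and R. McEliece, "On the complexity of reliable communication on the erasure channel," *Proc. ISIT*, 2001.

[8] X. Ma and E. Yang, "Low-density parity-check code with fast decoding speed," arXiv:cs/0602081.

[9] V. Jamali, Y. Karimian, J. Huber and M. Ahmadian, "On the design of fast convergent LDPC codes: An optimization approach," arXiv:1401.4337.

[10] A. Sahai and P. Grover, "The price of certainty: 'waterslide curves' and the gap to capacity," arXiv:0801.0352.

[11] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, 2009.

[12] M. Mondelli, S. A. Hashemi, J. Cioffi and A. Goldsmith, "Sublinear latency for simplified successive cancellation decoding of polar codes," *IEEE Trans. Wireless Commun.*, 2021.

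[13] M. Schwartz and A. Vardy, "On the stopping distance and the stopping redundancy of codes," *IEEE Trans. Inf. Theory*, 2006.

[14] J. Zhu, "Limits of weight-bounded redundant checks for peeling decoding of random regular LDPC codes," arXiv:2610.05260.

[15] M. Luby, "LT codes," *Proc. FOCS*, 2002.

[16] P. Olmos, J. J. Murillo-Fuentes and F. Pérez-Cruz, "Tree-structure expectation propagation for LDPC decoding over the BEC," arXiv:1201.0715.

[17] R. Darling and J. Norris, "Structure of large random hypergraphs," *Ann. Appl. Probab.*, 2005.

[18] E. Blokh and V. Zyablov, "Coding of generalized concatenated codes," *Probl. Inf. Transm.*, 1974.

[19] A. Fazeli, H. Hassani, M. Mondelli and A. Vardy, "Binary linear codes with optimal scaling: Polar codes with large kernels," arXiv:1711.01339.

[20] H.-P. Wang and I. Duursma, "Log-logarithmic time pruned polar coding," *IEEE Trans. Inf. Theory*, 2021.

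[21] R. Gallager, *Low-Density Parity-Check Codes*, MIT Press, 1963.
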